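# Lossless Incremental Hierarchical Clustering with Few Grafts

Claude

*Autonomous unpublished manuscript*

## Abstract

We present SCION, an algorithm that makes any offline approximation algorithm for hierarchical clustering incremental, with essentially no loss in quality. Given an $\alpha$-approximation for Dasgupta's cost, SCION holds a $(1+\varepsilon)\alpha$-approximate tree after every arrival. For polynomially bounded similarities, it grafts an expected $\mathrm{poly}(\log n,1/\varepsilon)$ leaves per point. In particular, a $(1+\varepsilon)$-optimal tree can be maintained with this many grafts on every dataset and in every arrival order. No separation is assumed, and similarities may be defined on sets of bounded size and may grow over time. The same theorem covers flat problems such as minimum $s$–$t$ cut, multiway cut and bisection. Lower bounds show that the number of grafts is optimal up to a factor $\mathrm{poly}(\log n,1/\varepsilon)$, and that the result fails for $\varepsilon=0$ and under deletions.

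## 1 Introduction

Incremental clustering algorithms receive points one at a time and correct earlier decisions by rearranging a cluster tree. PERCH [17] does so with local rotations. GRINCH, due to Monath, Kobren, Krishnamurthy, Glass and McCallum [20], adds the *graft*, which moves a subtree to a distant part of the hierarchy. The hope behind these methods is that a little rearrangement makes up for not seeing the data in advance.

Existing theory supports this hope on separated data. GRINCH is proved to recover a flat ground truth when its linkage function separates that ground truth perfectly. The theorem does not address other inputs, the remaining levels of the tree, or the number of grafts. Offline algorithms, by contrast, have guarantees on all inputs for a global objective, Dasgupta's cost [7, 9]. Rerunning one after each arrival keeps its guarantee, but may move every point each time.

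In this paper we ask how much quality must be given up to keep the number of grafts small, and we show that almost none must be. SCION calls an offline algorithm as a black box and matches its approximation ratio within a factor $1+\varepsilon$ at all times. On $n$ points whose nonzero similarities lie in $[1,W]$, it makes

$$n\cdot \mathrm{poly}(\log n,1/\varepsilon)\cdot\log (nW)$$

grafts in expectation, and each graft moves a single leaf. With an exact offline solver the ratio is $1+\varepsilon$. We know of no earlier method that keeps a constant ratio with $o(n)$ grafts per point, even with unlimited computation.

The proof rests on a convex potential over metrics on the data. Its minimum rises as the stream advances, and we draw a random tree from the minimizer. Until the minimum has risen appreciably, that tree can probably be repaired by moving a small set of points that carries a small share of the cost. Repairs of repairs would normally compound their losses. SCION avoids this by nesting repairs of geometrically decreasing size and charging each size to a potential of its own.

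The argument uses only two properties of trees, so we prove it for a general class of clustering problems. Our bounds concern the number of rearrangements. The computation per arrival is polynomial, apart from the offline calls, and we make no claim of practical speed.

## 2 Cost Functions for Clustering

Let $V$ be a set of $n\ge2$ points. Fix a constant $q\ge 2$ and let $\mathcal E$ consist of the subsets of $V$ with between $2$ and $q$ elements. Constants in asymptotic notation may depend on $q$. A *similarity* is a function $\omega:\mathcal E\to\mathbb R_{\ge0}$. The case $q=2$ is a weighted graph. Larger $q$ can express that a group of points belongs together even though its pairs do not.

A *stream* is a finite sequence of similarities $\omega_1\le\omega_2\le\cdots$ whose nonzero values lie in $[1,W]$. It is fixed in advance and revealed one step at a time. A step may raise any number of values. Point arrivals are the special case in which a set has similarity zero until its last member arrives.

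For a pseudometric $d$ on $V$, write $d(Y)$ for the diameter of $Y\subseteq V$. We allow ultrametrics to vanish on distinct points.

### 2.1 Cluster Trees

A *cluster tree* is a rooted binary tree with leaf set $V$. We identify each node with the set of leaves below it. For $u\ne v$, let $d_T(u,v)$ be the size of the smallest node of $T$ containing both. This is an ultrametric, and for $|Y|\ge 2$ the diameter $d_T(Y)$ is the size of the smallest node containing $Y$. The cost of $T$ at time $t$ is

$$\mathrm{cost}_t(T)=\sum_{e\in\mathcal E}\omega_t(e)\,d_T(e).\tag{1}$$

For $q=2$ this is Dasgupta's cost.

A *graft* detaches a subtree and makes it the sibling of another node. Let $\mathrm{dist}(T,T')$ be the least number of points whose removal makes $T$ and $T'$ equal. This is a metric on trees. Moreover, $T$ can be turned into $T'$ by $\mathrm{dist}(T,T')$ grafts of single leaves: if two trees agree on $Y$ and $u\notin Y$, one graft of $u$ makes them agree on $Y\cup\{u\}$.

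### 2.2 Graftable Families

For $U\subsetneq V$, a *retraction off $U$* is a map $f:V\to V\setminus U$ that fixes every point of $V\setminus U$. We think of each $u\in U$ as leaving its place to follow $f(u)$.

**Definition 1 (Graftable family).** Let $1\le\nu\le N$. Let $\mathcal S$ be a finite set of *solutions* with a metric $\mathrm{dist}\le n$. Suppose each $S\in\mathcal S$ has an integer-valued metric $d_S$ on $V$ with nonzero values in $[\nu,N]$. For $f:V\to V$, define a metric by
$$d_S^f(u,v)=\max\{\nu,\ d_S(f(u),f(v))\}\qquad(u\ne v).$$
The family is *graftable* if every $S\in\mathcal S$ has two properties.

- **(G1)** Some cluster tree $T$ has $d_T\le d_S$. In particular, $N\ge n$.
- **(G2)** Let $\gamma\in(0,1)$, let $f$ be a retraction off $U$, and let $\delta$ be an ultrametric with $|Y\cap U|\le\delta(Y)$ whenever $|Y|\ge2$. Then one can compute in polynomial time an $S'\in\mathcal S$ with
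$$\mathrm{dist}(S,S')\le 2|U|/\gamma,\qquad d_{S'}\le(1+\gamma)\,d_S^f+2\delta/\gamma .$$

In (G2), the first term is what distances would be if the moved points took up no room. The second pays for the room they take. The cost of a solution is defined as in (1).

**Example 1 (Labelings).** Let $\mathcal S$ consist of all maps from $V$ to a finite label set, with Hamming distance. For $u\ne v$, put $d_S(u,v)=n$ if the labels agree and $d_S(u,v)=N$ otherwise. Take $\nu=n$. Every tree satisfies (G1), and $S'=S\circ f$ satisfies (G2).

**Fact 1.** *Cluster trees form a graftable family with $\nu=1$ and $N=n$.*

The proof is in Appendix A.

Fix a nonempty set $\mathcal F\subseteq\mathcal S$ of *feasible* solutions, and let $\mathrm{OPT}_t=\min_{S\in\mathcal F}\mathrm{cost}_t(S)$. An *offline algorithm* $\mathcal A$ with ratio $\alpha$ returns, for every similarity, a member of $\mathcal F$ whose cost is at most $\alpha$ times the minimum over $\mathcal F$. Every feasible solution has ratio at most $N$, so we assume $\alpha\le N$.

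It is convenient to spread similarities over pairs. Put $w_t(uv)=\sum_{e\supseteq\{u,v\}}\omega_t(e)$ and $\langle w,d\rangle=\sum_{uv}w(uv)d(u,v)$, where the sum is over unordered pairs. Then $\langle w_t,d_S\rangle\le q^2\,\mathrm{cost}_t(S)$. Let $\mathcal M$ be the polytope of metrics on $V$ with off-diagonal values in $[\nu,N^2]$.

## 3 Certificates, Grafting and Scion

We first explain why occasional rebuilding is not enough. We then describe how to repair a solution and how to choose among repairs, and finally assemble the algorithm.

### 3.1 Lazy Rebuilding

One could keep a tree until it becomes too expensive and then recompute it. However, a tree can deteriorate far faster than the optimum grows. Start with unrelated points and reveal a random perfect matching one pair at a time. Each pair adds $2$ to the optimum, while each of the first $n/4$ pairs adds $\Omega(n)$ in expectation to the cost of the stored tree. The result is a linear number of rebuilds, although moving one leaf per step would do.

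SCION therefore keeps a chain of solutions $S_0,\dots,S_L$, called *anchors*. The first comes from $\mathcal A$, each later one is a repair of its predecessor, and the last is the output. The algorithm also keeps a *budget* $B$. For $\varepsilon\in(0,1)$, set

$$\ell=\lceil\log_2 4N\rceil,\qquad \gamma=\frac{\varepsilon}{20\ell},\qquad \beta=\frac{c_1\gamma^2B}{\ell},\qquad \Delta=\frac{c_2\gamma^3}{\ell^7},\qquad k=\Big\lceil \frac{c_3}{\Delta}\Big\rceil .$$

The constants are chosen in order, with $c_1$ and $c_2$ small and $c_3$ large. Level $i$ has *radius* $m_i=\max\{\gamma^2n/k^i,\ 1/8\}$, and $L$ is the first level of radius $1/8$. Note that $L\le\ell$.

### 3.2 Certified Grafting

**Definition 2 (Certificate).** Let $S$ be an anchor of radius $m$, created at time $s$. A *certificate* for $S$ at time $t\ge s$ consists of a metric $\rho\in\mathcal M$, a pseudometric $\sigma\le N^2$ and a vector $z\in[0,1]^V$ such that:

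- **(C1)** $\sum_u z_u\le m$.
- **(C2)** $\rho(u,v)\ge(1-z_u-z_v)\,d_S(u,v)$ for all $u,v$.
- **(C3)** For all $a\in V$, we have $\sigma(a,u)\ge z_u$ for $u\ne a$, and $\sum_u (jz_u-\sigma(a,u))_+\le j^2$ for $j=1,\dots,n$.
- **(C4)** $\langle w_t,\rho+\sigma\rangle-\sum_{uv}w_s(uv)(1-4z_u-4z_v)\,d_S(u,v)\le\beta$.

A certificate is a fractional repair. The vector $z$ says which points move, $\rho$ gives the new distances, and $\sigma$ spreads the moved points apart. Certificates are described by a linear program of polynomial size. A certificate at time $t$ is also one at every time in $[s,t]$, and $(d_S,0,0)$ is a certificate at time $s$.

To round certificates we use the theorem of Fakcharoenphol, Rao and Talwar [11]: *for every pseudometric $d$ on $n$ points, one can sample in polynomial time an ultrametric $\hat d\ge d$ with $\mathbb E\,\hat d\le O(\log n)\,d$.* Given a metric $d$ and $U\subsetneq V$, a *random $d$-retraction* off $U$ sends each point to its $\hat d$-nearest point of $V\setminus U$, with ties broken by a fixed order.

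> **Algorithm 1: graft$(S,\rho,\sigma,z)$**
>
> 1. Let $U=\{u:z_u\ge1/4\}$.
> 2. Draw a random $\rho$-retraction $f$ off $U$, and draw $\delta=96\,\hat\sigma$.
> 3. Obtain $S'$ from (G2).
> 4. If $\mathrm{cost}_t(S')\le(1+\gamma)\,\mathrm{cost}_s(S)+\gamma B$, return $S'$. Otherwise go to step 2.

### 3.3 Choosing a Repair

We want repairs that last, and we select them with a potential.

A *price system* $\xi$ assigns to each $u\in V$ a pseudometric $\xi_u\le1$, such that
$$\xi_u(a,v)+\xi_v(a,u)\ge1\qquad\text{for all $a$ and all }u\ne v.\tag{2}$$
Every cluster tree $T$ yields one. For $a\neq v$, let $\xi_u(a,v)$ indicate that $u$ lies in the smallest node containing $a$ and $v$. The nodes containing a given point form a chain, which gives both the triangle inequality and (2). This system satisfies $\sum_u\xi_u=d_T$, so $\langle w_t,\xi_u\rangle$ is the cost of the room that $u$ takes.

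Let $R$ be the set of powers of two in $[1,20N^2]$. For a radius $m$ and a pair $p=(d,\xi)$ with $d\in\mathcal M$, define

$$x^t_u(p)=\frac1m+\frac1B\Big(\sum_{v\ne u} w_t(uv)\,d(u,v)+\langle w_t,\xi_u\rangle\Big),\qquad h_u(d)=1+\sum_{r\in R}\ln\frac{n}{\sum_{v\in V} e^{-d(u,v)/r}},$$

$$\Phi_t(p)=\sum_{u\in V}\ x^t_u(p)^{1+1/\ell}\ h_u(d)^{-1/\ell}.$$

The *load* $x_u^t$ measures the expense of moving $u$. The concave function $h_u$ is sensitive to the neighborhood of $u$ at every scale.

Each level minimizes $\Phi_t$, with its own radius, over a polytope $K_t$ of pairs $(d,\xi)$.

- At level $i\ge1$, we require $d\ge\rho$ and $d\ge\sigma$ for some certificate $(\rho,\sigma,z)$ for $S_{i-1}$ at time $t$.
- At level $0$, we require $\langle w_t,d\rangle\le q^2B$ and $\sum_u\langle w_t,\xi_u\rangle\le q^2B$. There must also be a vector $y\in[1,N^2]^{\mathcal E}$ that has $\sum_e\omega_t(e)y(e)\le B$, has $y(\{u,v\})\le d(u,v)$ for all pairs, and satisfies a stored list of linear inequalities.

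The stored inequalities come from $\mathcal A$. Given $y$, the Planting Lemma in Appendix A either finds feasible solutions whose average is nearly dominated by $y$, or finds an inequality that $y$ violates.

> **Algorithm 2: plant**
>
> 1. While the level-0 polytope is empty, multiply $B$ by $1+\gamma$ and clear the stored list.
> 2. Minimize $\Phi_t+\kappa\|y\|_2^2$ to within $\kappa\gamma^2/8$, where $\kappa=\Delta/(2|\mathcal E|N^4)$.
> 3. Apply the Planting Lemma to $y$. If it gives an inequality, store it and go to step 1.
> 4. Otherwise, among the listed solutions of cost at most $(1+5\gamma)B$, return one uniformly at random.

### 3.4 Scion

While $\omega_t=0$, SCION outputs a fixed feasible solution. It then starts with $B=1$ and no anchors, and runs the following at every step.

> **Algorithm 3: update**
>
> 1. Let $i$ be the first level whose anchor is missing or has no certificate at the current time. If there is no such level, go to step 4.
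> 2. If $i=0$, let $S_0$ be the result of plant.
> 3. For $j=\max\{i,1\},\dots,L$, minimize $\Phi_t$ at level $j$ to within $\Delta$. Let $S_j$ be the result of graft on $S_{j-1}$ and the certificate found.
> 4. Output $S_L$.

**Theorem 1.** *Consider a graftable family, a feasible set $\mathcal F$, an offline algorithm with ratio $\alpha$, and $\varepsilon\in(0,1)$. On every stream, the outputs $S^{(t)}$ of SCION always satisfy*
$$\mathrm{cost}_t(S^{(t)})\le(1+\varepsilon)\,\alpha\,\mathrm{OPT}_t,\qquad \mathrm{dist}(S^{(t)},\mathcal F)\le\varepsilon n .$$
*Their total movement satisfies*
$$\mathbb E\sum_t\mathrm{dist}(S^{(t)},S^{(t+1)})=O\big(n\,\varepsilon^{-8}\log^{23}N\,\log(NW)\big).$$
*Each step takes expected time polynomial in $N$, $1/\varepsilon$ and the bit length of the similarities, counting a call to $\mathcal A$ as one operation.*

The movement bound does not depend on the length of the stream. Appendix A contains the proof.

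## 4 Consequences and Limits

### 4.1 Hierarchical Clustering

**Corollary 1.** *Suppose points arrive in any order, with their number $n$ unknown. Given an $\alpha$-approximation for the cost (1), one can maintain a $(1+\varepsilon)\alpha$-approximate tree on the points seen so far with $O(\varepsilon^{-8}\log^{23}n\,\log(nW))$ expected leaf grafts per point, amortized. In addition, every connected component of the hypergraph of positive similarities is always a node of the tree.*

*Proof.* Apply Theorem 1 with $\mathcal F$ the set of all trees, representing future points by placeholders with no similarities. Placeholders do not change the optimum. Hiding them increases neither cost nor $\mathrm{dist}$. When they run out, double $|V|$ and restart. The resulting bounds sum geometrically.

For the last claim, restrict the tree to each component and hang the restrictions, in order, along a path from the root. This does not increase the cost. When components merge, their union takes the position of the largest. The only extra points moved lie in the other merging components. A point moves in this way at most $\log_2n$ times, since its component at least doubles each time. ∎

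An exact solver gives ratio $1+\varepsilon$. In polynomial time, any offline ratio carries over, including the $O(\sqrt{\log n})$ of [7] for $q=2$ and any improvement on it.

### 4.2 Flat Clustering

For a labeling $S$, let $\mathrm{cut}_t(S)$ be the total similarity of the sets that receive more than one label.

**Corollary 2.** *Let $\mathcal F$ be any set of labelings of $V$ for which $\mathrm{cut}$ has an $\alpha$-approximation, where $\alpha,W\le n^{O(1)}$ are known. One can maintain a labeling that is within Hamming distance $\varepsilon n$ of $\mathcal F$ and whose cut is at most $(1+\varepsilon)\alpha\min_{\mathcal F}\mathrm{cut}_t$. The expected total number of label changes is $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$, and each step takes expected polynomial time apart from the offline calls.*

*Proof.* Use Example 1 with $N-n=\lceil 2\alpha n^{q+1}W/\varepsilon\rceil$. We have $\mathrm{cost}_t=n\sum_e\omega_t(e)+(N-n)\,\mathrm{cut}_t$, so the offline algorithm also has ratio $\alpha$ for cost. Theorem 1 gives a cut of at most $(1+\varepsilon)\alpha\min_{\mathcal F}\mathrm{cut}_t+\varepsilon$. Every cut is $0$ or at least $1$, so halving $\varepsilon$ removes the additive term. ∎

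For minimum bisection, the two sides thus stay within $\varepsilon n$ of $n/2$.

A constant number $\tau$ of terminals can be pinned to their labels exactly. Give each terminal $n$ copies, pinned in $\mathcal F$, and join them to it with weight $3\alpha n^qW$. The output never cuts these edges. For $\varepsilon\le1/(\tau+1)$, it cannot mislabel a terminal together with all its copies. This covers multiway cut. It also gives a polynomial-time algorithm that maintains a $(1+\varepsilon)$-minimum $s$–$t$ cut under edge insertions, with an expected $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ changes of side in total.

### 4.3 Necessity of Grafting

The following bounds hold for $q=2$, for randomized algorithms, and even if moving a whole subtree counts as one graft.

**Theorem 2.** *Fix $c\ge1$, let $W\ge2$, and let $n$ be large. In expectation, on a worst-case input:*

1. *Maintaining ratio $c$ over $O(n)$ point arrivals takes $\Omega_c(n\min\{n,\log W\})$ grafts.*
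2. *If points can also be deleted, maintaining ratio $c$ takes $\Omega_c(n)$ amortized grafts per update, even with similarities in $\{0,1\}$.*
3. *For all sufficiently small $\varepsilon\ge0$, maintaining ratio $1+\varepsilon$ over a stream takes $\Omega(n\min\{W,1/\varepsilon\})$ grafts.*

Since $n$ grafts per arrival always suffice, Corollary 1 and the first item determine the number of grafts for point arrivals up to a factor $\mathrm{poly}(\log n,1/\varepsilon)$. Appendix B contains the proof.

## 5 Related Work

PERCH [17] and GRINCH [20] recover flat clusterings under separation assumptions. The guarantee of GRINCH allows an arbitrary linkage function and a hidden graph, so Corollary 1 does not subsume it. Menon et al. [19] give an online approximation for the Moseley–Wang revenue, again under separation. DynHAC [23] maintains an approximate average-linkage dendrogram but may recompute all of it in one update. Tseng et al. [22] prove conditional lower bounds on the update time for such problems.

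Dasgupta's cost has been studied extensively offline [7, 8, 9, 21]. A constant ratio is hard under the Small Set Expansion Hypothesis [7, 21], so the case $\alpha=1$ of our theorem is not expected to be efficient. Agarwal et al. [1] give a nearly lossless black-box reduction for streaming *space*. It solves the problem offline on a sparsifier and does not control changes to the tree.

Dynamic tree cut sparsifiers [4, 13] support deletions and fast updates, but lose a factor $n^{o(1)}$ in quality. The hierarchy of [12] reaches polylogarithmic quality with polynomial update time. Bounding the total change of a solution under arrivals is the aim of consistent clustering, introduced for center-based objectives in [18]. Henzinger et al. [15] bound vertex moves in online balanced partitioning when a partition cutting no edge exists.

Several of our tools are borrowed. Random retractions are the rounding method for 0-extension [5], and (C3) is a spreading constraint in the sense of [10]. The Planting Lemma is the decomposition of Carr and Vempala [6], implemented with multiplicative weights [2]. Following a point through shrinking convex sets is the setting of nested convex body chasing [3]. Entropy as a measure of growing connectivity appears in the cut-matching game of [16]. The new ingredients are the potential $\Phi$ with its Survival Lemma, the tree repair of Fact 1, and the accounting across levels.

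## 6 Conclusion

Polylogarithmically many grafts per point let an incremental algorithm match any offline approximation ratio, on every input and in every order. Three questions remain open. Our movement bound assumes a stream fixed in advance, and we do not know whether a deterministic algorithm can achieve it. Our constants depend on $q$, so similarities on sets of unbounded size are not covered. Finally, we do not know whether the same guarantee is possible with sublinear time per arrival.

## Appendix A: Proofs of Fact 1 and Theorem 1

We begin with trees. We then analyze the two subroutines that create anchors, show that an anchor is likely to survive until the potential rises, and count the anchors.

*Proof of Fact 1.* Property (G1) is immediate. For (G2), consider the ultrametric
$$\theta=\max\{(1+\gamma)\,d_T^f,\ (1+1/\gamma)\,\delta\}.$$
If $|Y|\ge2$, then $|Y\setminus U|\le d_T^f(Y)$ and $|Y\cap U|\le\delta(Y)$. Hence
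$$|Y|\le\frac{\theta(Y)}{1+\gamma}+\frac{\gamma\,\theta(Y)}{1+\gamma}=\theta(Y).$$
The closed balls of $\theta$ form a laminar family. Let $H$ be a cluster tree that has all of them as nodes. Applying the last inequality to the ball of radius $\theta(u,v)$ around $u$ gives $d_H(u,v)\le\theta(u,v)$.

For a node $A$ of $T$, put $A^\circ=f^{-1}(A)$. Call $A$ *crowded* if $|A^\circ|>(1+\gamma)|A|$. For each $u\in U$, the leaf $f(u)$ is crowded. Form $T'$ from $T$ as follows. Replace the subtree at each maximal crowded node $A$ by the restriction of $H$ to $A^\circ$. Then delete the remaining original leaves that belong to $U$, and suppress empty and unary nodes. Every node $A$ that was not strictly below a crowded node now has leaf set $A^\circ$.

Let $u\ne v$. If both lie in $A^\circ$ for one maximal crowded $A$, then $d_{T'}(u,v)\le d_H(u,v)$. Otherwise, the smallest node of $T$ containing $f(u)$ and $f(v)$ is neither crowded nor below a crowded node, so $d_{T'}(u,v)\le(1+\gamma)d_T^f(u,v)$. In both cases $d_{T'}(u,v)\le\theta(u,v)$, which gives the distance bound in (G2).

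The trees $T$ and $T'$ agree outside the disjoint sets $A^\circ$ of the maximal crowded nodes. Since $A^\circ\setminus U\subseteq A$, each such set has $|A^\circ\cap U|\ge|A^\circ|-|A|\ge\gamma|A^\circ|/2$. So $\mathrm{dist}(T,T')\le2|U|/\gamma$. ∎

**Lemma 1 (Retraction Lemma).** *A random $d$-retraction satisfies $\mathbb E\,d(f(u),f(v))\le O(\ell)\,d(u,v)$.*

*Proof.* It suffices to show $\hat d(f(u),f(v))\le\hat d(u,v)$. Assume by symmetry that $\hat d(u,f(u))\ge\hat d(v,f(v))$. If $\hat d(u,v)\ge\hat d(u,f(u))$, the claim follows from the ultrametric inequality. Otherwise $u$ and $v$ are equidistant from each point of $V\setminus U$, so $f(u)=f(v)$. ∎

**Lemma 2 (Grafting Lemma).** *Each trial of graft succeeds with probability at least $1/2$. The result satisfies $\mathrm{dist}(S,S')\le8m/\gamma$ and $\mathbb E\,d_{S'}\le O(\ell/\gamma)\max\{\rho,\sigma\}$. If $m=1/8$, then $S'=S$.*

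*Proof.* By (C1), $|U|\le4m<n$. We first check that (G2) applies. Let $Y$ meet $U$, let $|Y|\ge2$, and put $r=\sigma(Y)$. The first part of (C3) gives $r\ge1/4$, so $j=\lceil8r\rceil\le12r$. If $j>n$, then $|Y\cap U|\le12r$. Otherwise, fix $a\in Y$. Each $u\in Y\cap U$ contributes at least $j/4-r\ge j/8$ to the sum in (C3), so $|Y\cap U|\le8j\le96r$. In both cases $|Y\cap U|\le\delta(Y)$.

The bound on $\mathrm{dist}$ now follows from (G2). If $m=1/8$, then $U$ is empty and $S'=S$.

By (C2), $d_S\le2\rho$ on $V\setminus U$. With Lemma 1 and $\rho\in\mathcal M$, this gives $\mathbb E\,d_S^f\le O(\ell)\rho$. Also $\mathbb E\,\delta\le O(\ell)\sigma$. On pairs disjoint from $U$ we have $d_S^f=d_S$, so $d_S^f(e)$ is at most $d_S(e)$ plus the sum of $d_S^f$ over the pairs in $e$ that meet $U$. Bounding the other diameters by sums over pairs, we obtain $\mathrm{cost}_t(S')\le(1+\gamma)\mathrm{cost}_s(S)+X$, where
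$$X=2\sum_{uv\text{ meets }U}w_s(uv)\,d_S^f(u,v)+2\langle w_t-w_s,d_S^f\rangle+\frac2\gamma\langle w_t,\delta\rangle .$$

The left side of (C4) equals
$$\sum_{uv}w_s(uv)\big[\rho(u,v)-(1-4z_u-4z_v)d_S(u,v)\big]+\langle w_t-w_s,\rho\rangle+\langle w_t,\sigma\rangle.\tag{3}$$
The bracket is nonnegative by (C2), and it is at least $\rho(u,v)$ when the pair meets $U$. Hence $\mathbb EX\le O(\ell/\gamma)\beta\le\gamma B/2$ for small $c_1$. Markov's inequality gives the success probability. In one trial $\mathbb E\,d_{S'}\le O(\ell)\rho+O(\ell/\gamma)\sigma$, and conditioning on success at most doubles this. ∎

**Lemma 3 (Planting Lemma).** *Given $y\in[1,N^2]^{\mathcal E}$, polynomially many calls to $\mathcal A$ produce one of the following.*

1. *A list of feasible solutions over which the average of $d_S(e)$ is at most $(1+4\gamma)y(e)$, for every $e\in\mathcal E$.*
2. *A linear inequality that is satisfied by $(\alpha d_S(e))_{e\in\mathcal E}$ for every $S\in\mathcal F$, and by no $y'$ with $\|y'-y\|_2<\gamma$.*

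*Proof.* Round $y$ up to multiples of $\gamma$, obtaining $\tilde y\le(1+\gamma)y$. Run multiplicative weights with one expert for each $e\in\mathcal E$. In a round with distribution $\pi$, call $\mathcal A$ on the similarity $\pi(e)/\tilde y(e)$. If it returns $S$, give expert $e$ the gain $d_S(e)/\tilde y(e)\in[0,N]$.

Suppose the expected gain exceeds $1+\gamma$ in some round. Return the inequality $\sum_e\pi(e)y'(e)/\tilde y(e)\ge1+\gamma$. The guarantee of $\mathcal A$ shows that it holds for $\alpha$ times every feasible solution. Any $y'$ satisfying it has $y'(e)\ge(1+\gamma)\tilde y(e)\ge y(e)+\gamma$ for some $e$.

Otherwise, stop after $O(N^2\gamma^{-2}\log (2|\mathcal E|))$ rounds, when the average regret is at most $\gamma$ [2]. Every expert then has average gain at most $1+2\gamma$, and $(1+2\gamma)(1+\gamma)\le1+4\gamma$. ∎

In step 4 of plant, the list has average cost at most $(1+4\gamma)B$. By Markov's inequality, at least a $\gamma/2$ fraction of it is eligible. The term $\kappa\|y\|_2^2$ is at most $\Delta/2$, so step 2 minimizes $\Phi_t$ to within $\Delta$. Together with Lemma 2, this shows that at every level an anchor $S$ created at time $s$ is drawn using some $p=(d,\xi)\in K_s$ with
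$$\Phi_s(p)\le\psi+\Delta,\qquad \mathbb E\,d_S\le O(\ell/\gamma)\,d,\qquad\text{where }\psi=\min_{K_s}\Phi_s.\tag{4}$$
We call $\psi$ the *value* of the anchor.

Each $h_u$ is concave and nondecreasing in $d$, with values in $[1,O(\ell^2)]$. The next lemma explains its role.

**Lemma 4 (Neighborhood Lemma).** *For $d,d'\in\mathcal M$, let*
$$U=\Big\{u:\ h_u\Big(\frac{d+d'}2\Big)-\frac{h_u(d)+h_u(d')}2>\frac1{200}\Big\}.$$
*Then $d(u,v)\le40\ln(4n)\,d'(u,v)$ for all $u,v\notin U$.*

*Proof.* For a scale $r$, let $\pi_u$ be the distribution on $V$ proportional to $e^{-d(u,\cdot)/r}$. Define $\pi'_u$ from $d'$ in the same way. Scale $r$ contributes exactly $-\ln b\ge0$ to the difference defining $U$, where $b=\sum_a\sqrt{\pi_u(a)\pi_u'(a)}$. If $u\notin U$, then at every scale the total variation distance satisfies
$$\mathrm{TV}(\pi_u,\pi_u')\le\sqrt{1-b^2}\le1/10.$$

Take distinct $u,v\notin U$ and choose $r\in R$ with $10d'(u,v)\le r\le20d'(u,v)$. The triangle inequality gives $\pi'_u\ge e^{-1/5}\pi'_v$ pointwise, so $\mathrm{TV}(\pi'_u,\pi'_v)\le1/5$. Therefore $\mathrm{TV}(\pi_u,\pi_v)\le2/5$.

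The normalizing sum of $\pi_u$ is at least $1$. Hence $\pi_u$ puts mass at least $3/4$ on the $d$-ball of radius $r\ln(4n)$ around $u$, and likewise for $v$. If these balls were disjoint, we would have $\mathrm{TV}(\pi_u,\pi_v)\ge1/2$. So $d(u,v)\le2r\ln(4n)$. ∎

Write $F(x,h)=x^{1+1/\ell}h^{-1/\ell}$. This is the perspective of $x^{1+1/\ell}$, so it is jointly convex. It decreases in $h$, and the loads are affine in $p$, so $\Phi_t$ is convex. It is also nondecreasing in $t$. All loads are at least $1/n$, and $n^{1/\ell}\le2$. For $x\ge1/n$ and $1\le h\le O(\ell^2)$, we therefore have
$$F=\Omega(x),\qquad \partial_xF=\Omega(1),\qquad -\partial_hF=\Omega(x/\ell^3).\tag{5}$$
If also $x=O(n)$, then
$$F=O(x),\qquad\partial_xF=O(1).\tag{6}$$

**Lemma 5 (Survival Lemma).** *Condition on the history just before an anchor $S$ of radius $m$ and value $\psi$ is drawn at time $s$. For $t\ge s$, define $K_t$ using the budget, preceding anchor and stored inequalities in force at that moment. Fix $t$ such that $K_t$ is nonempty and $\min_{K_t}\Phi_t\le\psi+\Delta$. With probability at least $1/2$, $S$ has a certificate at time $t$.*

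*Proof.* Let $p=(d,\xi)$ be as in (4), and let $p'=(d',\xi')$ minimize $\Phi_t$ over $K_t$. Since the stream is fixed, $p'$ does not depend on $S$. We have $K_t\subseteq K_s$, so the midpoint $\bar p$ of $p$ and $p'$ satisfies $\Phi_s(\bar p)\ge\psi$. Consequently,
$$\big[\Phi_t(p')-\Phi_s(p')\big]+\big[\Phi_s(p)+\Phi_s(p')-2\Phi_s(\bar p)\big]\le2\Delta .$$
Both brackets are nonnegative. By (5), the first gives
$$\sum_u\big(x_u^t(p')-x_u^s(p')\big)=O(\Delta),\qquad\text{and hence}\qquad\langle w_t-w_s,d'\rangle=O(\Delta B).\tag{7}$$
By convexity of $F$, the contribution of $u$ to the second bracket is at least
$$2F\Big(x_u^s(\bar p),\frac{h_u(d)+h_u(d')}2\Big)-2F\Big(x_u^s(\bar p),h_u\Big(\frac{d+d'}2\Big)\Big)\ge0.$$
Let $U$ be the set from Lemma 4. For $u\in U$, this contribution is $\Omega(x_u^s(\bar p)/\ell^3)$ by (5). Combining this with (7),
$$\sum_{u\in U}\big(x_u^s(p)+x_u^t(p')\big)=O(\ell^3\Delta).\tag{8}$$
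Every load is at least $1/m$, so $|U|\le m<n$ for small $c_2$.

Draw a random $d'$-retraction $f$ off $U$, independently of $S$, and set
$$z=\mathbf 1_U,\qquad\rho=d_S^f,\qquad\sigma=\sum_{u\in U}\xi'_u .$$
Then $\rho\in\mathcal M$ and $\sigma\le n$, and (C1) and (C2) hold.

For (C3), taking $a=u$ in (2) gives $\xi'_u(u,v)=1$ for all $v\ne u$, which proves the first part. For the second, fix $a$ and $j$ and let $Y=\{u\in U:\sigma(a,u)<j\}$. By (2), $\sum_{v\in Y}\sigma(a,v)\ge\binom{|Y|}2$. The sum in (C3) is thus at most $j|Y|-\binom{|Y|}2\le j(j+1)/2\le j^2$.

It remains to bound (3). Using (4), Lemma 4 and Lemma 1 in turn,
$$\mathbb E\,\rho(u,v)\le\nu+O(\ell/\gamma)\,\mathbb E\,d(f(u),f(v))\le O(\ell^3/\gamma)\,d'(u,v)\qquad(u\neq v).$$
The bracket in (3) vanishes on pairs disjoint from $U$, and is at most $\rho+7d_S$ on the others. So the expectation of (3) is at most
$$O(\ell^3/\gamma)\Big(\sum_{uv\text{ meets }U}w_s(uv)\big(d'(u,v)+d(u,v)\big)+\langle w_t-w_s,d'\rangle\Big)+\sum_{u\in U}\langle w_t,\xi'_u\rangle .$$
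By (7) and (8), this is $O(\ell^6\Delta B/\gamma)$, which is at most $\beta/2$ for small $c_2$. Since (3) is nonnegative, (C4) holds with probability at least $1/2$. ∎

By induction on $i$, a level-$i$ anchor costs at most $(1+5\gamma)^{i+1}B$ when it is created. Since $L+3\le2\ell$,
$$(1+5\gamma)^{L+3}\le e^{\varepsilon/2}\le1+\varepsilon.\tag{9}$$
In particular, every anchor costs at most $2B$ when it is created.

**Lemma 6 (Counting Lemma).** *Fix a value $B$ of the budget. Let $n_i$ be the number of level-$i$ anchors created under it, and put $n_{-1}=1$. There is a number $P=O(1/\Delta)$, independent of $k$, such that*
$$\mathbb E\,n_i\le P\,\big(n/m_i+\mathbb E\,n_{i-1}\big).$$

*Proof.* For each anchor, let $t^*$ be the last time that satisfies the hypothesis of Lemma 5. The creation time satisfies it, so $t^*$ exists. Call the anchor *lucky* if it has a certificate at time $t^*$, and hence at all times from its creation to $t^*$. Given the preceding history, each anchor is lucky with probability at least $1/2$. So $\mathbb E\,n_i$ is at most twice the expected number of lucky anchors among those it counts.

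Group the level-$i$ anchors by the level-$(i-1)$ anchor from which they were grafted. At level $0$ there is a single group. Consider a group created at times $s_1<\dots<s_g$, with values $\psi_1,\dots,\psi_g$. Within a group the polytope shrinks and the potential grows, so the values are nondecreasing. For $j<g$, anchor $j$ was replaced because it had no certificate at time $s_{j+1}$. If it is lucky, then $s_{j+1}>t^*$, and so $\psi_{j+1}>\psi_j+\Delta$. At level $0$, inequalities stored in the meantime only raise $\psi_{j+1}$. The group therefore has at most $1+(\psi_g-\psi_1)/\Delta$ lucky members.

At level $0$, the loads of any point of $K_t$ sum to at most $n/m_0+3q^2$. By (6), all values are $O(n/m_0)$, and the claim follows.

Now let $i\ge1$. Define $\phi(t)$ as the minimum of $\Phi_t$, with radius $m_i$, over *all* $d\in\mathcal M$ and all price systems. This function is nondecreasing and does not depend on any anchor. We claim that if a level-$i$ anchor $S$ of value $\psi$ is created at time $t$, then
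$$\phi(t)=O(n/m_i)\qquad\text{and}\qquad\phi(t)\le\psi\le\phi(t)+O(1).\tag{10}$$

For the first bound, evaluate $\Phi_t$ at $d_S$ and the price system of the tree given by (G1). The loads sum to at most $n/m_i+6q^2$, so (6) applies.

For the second, $\phi(t)\le\psi$ is immediate. Let $(d,\xi)$ attain $\phi(t)$. Its loads are $O(n)$, by (5) and the first bound. Let $(\rho,\sigma,z)$ be a certificate for $S_{i-1}$ at time $t$. Replacing $d$ by the metric $\max\{d,\rho,\sigma\}$ gives a point of $K_t$ and does not decrease any $h_u$. By (C4), $\langle w_t,\rho+\sigma\rangle\le\beta+2q^2B$, so the loads grow by $O(1)$ in total. Now (6) completes the proof of (10).

Each group thus has at most $(\phi(s_g)-\phi(s_1)+O(1))/\Delta$ lucky members. There are $n_{i-1}$ groups, and they occupy disjoint time intervals. The differences of $\phi$ therefore sum to $O(n/m_i)$, which proves the lemma. ∎

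*Proof of Theorem 1.*

**Cost.** Suppose $\alpha\,\mathrm{OPT}_t\le B$, and let $S^*\in\mathcal F$ be optimal. Take $d=\alpha d_{S^*}$, $y(e)=\alpha d_{S^*}(e)$, and the price system of the tree given by (G1) for $S^*$. By Lemma 3, these satisfy all level-0 constraints. So the budget is raised only when $B<\alpha\,\mathrm{OPT}_t$. The optimum is nondecreasing and is at least $1$ once $\omega_t\ne0$. Hence $B\le(1+\gamma)\alpha\,\mathrm{OPT}_t$ throughout.

After each update, $S_L$ has a certificate at the current time $t$. Its radius is $1/8$, so by Lemma 2 a successful graft would return $S_L$ itself. If $S_L$ was created at time $s$, it follows that
$$\mathrm{cost}_t(S_L)\le(1+\gamma)\,\mathrm{cost}_s(S_L)+\gamma B\le(1+5\gamma)^{L+2}B.$$
By (9), this is at most $(1+\varepsilon)\alpha\,\mathrm{OPT}_t$.

**Feasibility.** For $i<L$, Lemma 2 and $k\ge2$ give
$$\mathrm{dist}(S_i,S_L)\le\sum_{j=i}^{L-1}\frac{8m_j}\gamma\le\frac{16\gamma n}{k^i}.\tag{11}$$
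Since $S_0\in\mathcal F$, the output is within $16\gamma n\le\varepsilon n$ of $\mathcal F$.

**Movement.** Choose $c_3$ so that $k\ge\max\{2,2P\}$. We have $n/m_i\le k^i/\gamma^2$, so Lemma 6 and induction give $\mathbb E\,n_i\le2Pk^i/\gamma^2$.

An update whose first replaced level is $0$ moves the output by at most $n$. If the first replaced level is $i\ge1$, then $S_{i-1}$ is unchanged, and (11) bounds the movement by $32\gamma n/k^{i-1}$. The expected movement under one budget is therefore at most
$$\frac{2Pn}{\gamma^2}+L\cdot\frac{64Pkn}\gamma=O\Big(\frac{\ell\, n}{\gamma\Delta^2}\Big).$$
The budget is a power of $1+\gamma$ between $1$ and $2N^2n^qW$, so it has $O(\log(NW)/\gamma)$ possible values. Substituting the values of $\gamma$ and $\Delta$ gives the stated bound.

**Time.** Testing for a certificate is a linear program. Each minimization is of an explicit smooth convex function over a polytope with a description of polynomial size, so the ellipsoid method applies [14]. The graft subroutine needs at most two trials in expectation.

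It remains to bound the number of stored inequalities. Let $G=\Phi_t+\kappa\|y\|_2^2$. Let $p$ be the point found in step 2 of plant, and let $p'$ be any point that is feasible after the resulting inequality is stored. Their $y$-parts are at least $\gamma$ apart, and their midpoint was feasible before. Hence
$$G(p)-\frac{\kappa\gamma^2}8\le\frac{G(p)+G(p')}2-\frac{\kappa\gamma^2}4 .$$
Each inequality thus empties the polytope or raises the minimum of $G$ by at least $\kappa\gamma^2/4$. Under a fixed budget this minimum never decreases, and it is $O(n)$ while the polytope is nonempty. So only polynomially many inequalities are stored per budget. ∎

## Appendix B: Proof of Theorem 2

Fix $c\ge1$ and a set of $n$ *base* points. Let $b=\lfloor n/(256c)\rfloor$. A tree *gathers* a set $Y$ of $b$ base points if some node contains at most $16cb$ base points, at least $b/2$ of which lie in $Y$.

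**Lemma 7 (Gathering Lemma).** *There is $c'>0$, depending only on $c$, such that the following holds for large $n$. Fix a tree $T$ containing the base points, and choose $Y$ uniformly at random. With probability at least $1/2$, no tree obtained from $T$ by at most $c'n$ grafts gathers $Y$. This holds even if other leaves may be inserted and deleted freely.*

*Proof.* View the set of base points in a node as a vector over $\mathbb F_2$, called its *trace*. Counting the zero vector, $T$ has at most $2n$ traces. Inserting or deleting other leaves creates no new nonzero trace.

We claim that after $g$ grafts there is a list of $g$ traces of $T$ such that every current trace is a trace of $T$ plus an element of the span of the list. Indeed, every trace after a graft is an earlier trace, possibly plus the trace of the moved subtree. By induction, the latter is a trace of $T$ plus an element of the span. Adding that trace of $T$ to the list proves the claim.

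So at most $\sum_{i\le c'n+1}\binom{2n}i$ traces are reachable, which is at most $2^{b-1}$ for small $c'$. A fixed set of at most $16cb\le n/16$ base points contains half of $Y$ with probability at most $2^b16^{-b/2}=2^{-b}$. A union bound finishes the proof. ∎

*Proof of Theorem 2.* In each construction, round $j$ uses a fresh random set $Y_j$ and forces the algorithm to gather it. The preceding tree is independent of $Y_j$, so each round takes at least $c'n/2$ grafts in expectation.

(1) The base points arrive first, with no similarities. In round $j\le\min\{n,\log_2W\}$, a point $a_j$ arrives with similarity $2^j$ to each member of $Y_j$. The sets $\bigcup_{l=i}^j(Y_l\cup\{a_l\})$, for $i\le j$, are nested. A tree that has them as nodes costs at most
$$\sum_{i\le j}2^i\,b\,(j-i+1)(b+1)\le8\cdot2^jb^2.$$
A $c$-approximate tree $T$ therefore has $\sum_{v\in Y_j}d_T(a_j,v)\le8cb^2$. At least half of $Y_j$ is within distance $16cb$ of $a_j$, so $T$ gathers $Y_j$.

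(2) Give $a_j$ similarity $1$ to each member of $Y_j$, and delete it before the next round. The optimum is at most $b(b+1)$, so the same argument applies for any number of rounds.

(3) Take $c=1$. In round $j$, pairs inside $Y_j$ have similarity $j+1$, and all other pairs of base points have similarity $j$. This is a valid stream for $j\le W-1$. On a unit clique with $n$ points, every binary tree costs $(n^3-n)/3$ [9]. Hence the optimum is at most $j(n^3-n)/3+b^3/3$, and a $(1+\varepsilon)$-approximate tree satisfies
$$\sum_{\{u,v\}\subseteq Y_j}d_T(u,v)\le\frac{b^3}3+\frac{\varepsilon(jn^3+b^3)}3.$$
The right side is at most $b^3$ as long as $\varepsilon j\le(b/n)^3$. Then some $u\in Y_j$ has $\sum_{v\in Y_j}d_T(u,v)\le2b^2$. At least half of $Y_j$ is within distance $4b$ of $u$, so $T$ gathers $Y_j$. This continues for $\Omega(\min\{W,1/\varepsilon\})$ rounds. ∎
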